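\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\G{{\mathbb G}}
\def\Z{{\mathcal Z}}
\def\eps{\varepsilon}
\def\ind{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Critical Wealth under a VaR Constraint and an Exogenous Hidden Drift: An Ehrhard Inequality for Constrained Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the critical wealth, the threshold capital for meeting a VaR constraint, in Brownian markets with partial information. The drift, the observed volatility and the side information may have any joint law but are independent of the return noise, and portfolios lie in a closed convex cone. We prove that the Black--Scholes Sharpe ratio implied by the critical wealth is nonincreasing in the confidence level. It is strictly decreasing unless the market price of risk, projected on the cone, is observable and has a deterministic $L^2$ norm. This gives sharp bounds on the critical wealth at one confidence level in terms of its value at a lower one. It also shows that an S-shaped investor above the critical wealth does at least as well as in the Black--Scholes market with the same critical wealth, whenever the VaR constraint binds in that market. The results follow from a convexity inequality for the marginal value of wealth, which contains Ehrhard's inequality and is proved by coupling three optimal strategies.
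\end{abstract}

\section{Introduction}

S-shaped utility originates in the prospect theory of \citet{KT}. \citet{Car} and \citet{BKP} solve non-concave portfolio problems of this kind in complete markets and find that the investor loses everything in bad states. A standard way of limiting the probability of such a loss is a value at risk (VaR) constraint $\P(X(T)\ge L)\ge1-\eps$ on terminal wealth, see \citet{BS}. \citet{DZ} solve the S-shaped problem with this constraint and a cone of permitted portfolios when the drift is known.

In practice the drift has to be learned. \citet{KZ} treat a general prior, \citet{Bre} a Gaussian drift process, \citet{Sass} a hidden Markov chain with portfolio constraints, and \citet{FGW} add expert opinions. \citet{BC} combine a finite prior with a VaR constraint. \citet{ZDZ} solve the S-shaped problem for a two-point prior and unrestricted portfolios. They show that it is governed by a critical wealth $\hat x_\eps$, below which it is infeasible, and they ask what can be done for a general prior.

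The critical wealth is the quantile hedging price of the constant $L$, see \citet{FL}. For a known Sharpe ratio $s/\sqrt T$ it is
\begin{equation}\label{bs}
\hat x_\eps=Le^{-rT}\,\Phi\big(\Phi^{-1}(1-\eps)-s\big),
\end{equation}
where $r$ is the interest rate and $\Phi$ is the normal distribution function, see \citet{Kul} and \citet{Bro}. \citet{Kar} and \citet{SC} treat an unknown drift in complete markets by the Neyman--Pearson lemma and duality. Side information or a ban on short sales makes the market incomplete. The relevant pricing measure then solves a control problem of its own, and in general no formula is available.

This paper shows that the critical wealth nevertheless obeys a law which does not depend on the prior, the side information or the cone. Let $s(\eps)$ be the value of $s$ for which \eqref{bs} is correct. If the drift, the observed volatility and the side information are independent of the return noise, then $s$ is nondecreasing in $\eps$, and it is strictly increasing outside an explicit degenerate case (Theorem \ref{main}). So the usual conversion of a capital requirement to a higher confidence level by normal quantiles gives too little capital, however well the investor learns and trades. Corollary \ref{sharp} gives the sharp range for the correct amount. Theorem \ref{sshape} shows that, for a given critical wealth, the Black--Scholes market is the worst one for an S-shaped investor whose VaR constraint binds there. The explicit value of \citet{DZ} is then a sharp lower bound in all these incomplete models.

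The main tool is Theorem \ref{ehr}, which implies that the marginal value of wealth is log-convex in the probit of wealth. In a complete market it is a form of the Gaussian inequality of \citet{Ehr} and \citet{Bor}; related results on convex functions of Gaussian vectors are in \citet{PV} and \citet{Chen}. What is new, to our knowledge, is that the inequality survives optimization over constrained strategies in an arbitrary exogenous filtration. The proof runs three optimal strategies along three return paths, which are steered by drifts. The idea of steering, and of carrying it out on a time grid, comes from the game proof of Ehrhard's inequality by \citet{vH}, and \citet{Hob} uses a different coupling of three paths to prove convexity of option prices. Here the drifts are chosen so that the first-order conditions of the three problems give every term the required sign. No filter, Markov structure or smooth value function is needed.

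Section \ref{model} sets up the model and reduces feasibility to a linear problem. Section \ref{results} states the main results and derives them from Theorem \ref{ehr}, which is proved in Section \ref{coupling}. Section \ref{examples} gives examples and Section \ref{conc} concludes.

\section{Model and Equivalent Problem}\label{model}

Let $(E,\mathcal E,\nu)$ be a probability space, called the environment, with a filtration $\G=(\mathcal G_t)_{t\le T}$ that represents the side information. Let $W$ be a $d$-dimensional Brownian motion \emph{independent of the environment}. There is a bond with constant rate $r$, and there are $d$ stocks with
\[
dS(t)=\operatorname{diag}(S(t))\big(\mu(t)\,dt+\sigma(t)\,dW(t)\big).
\]
The drift $\mu$ is a measurable process on $E$ and need not be $\G$-adapted. The volatility $\sigma$ is $\G$-predictable and invertible. We put $\eta=\sigma^{-1}(\mu-r\mathbf 1)$ and assume $\int_0^T(|\mu|+|\sigma|^2+|\eta|^2)\,dt<\infty$. The investor observes $S$ and $\G$, or equivalently $\G$ and
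\[
Y(t)=W(t)+\int_0^t\eta(u)\,du .
\]
Let $\F=(\mathcal F_t)$ be the usual augmentation of this filtration. We take $\mathcal G_T=\mathcal E$, which does not change the predictable processes.

The amounts held in the stocks must lie in a closed convex cone $\mathsf K\ne\{0\}$. Put $K(t)=\sigma(t)^\top\mathsf K$. Measured in money of time $T$, an admissible wealth process is a nonnegative process
\[
X(t)=x_0e^{rT}+\int_0^t\alpha\cdot dY,
\]
where $\alpha$ is $\F$-predictable, $\alpha(t)\in K(t)$ and $\int_0^T|\alpha|^2dt<\infty$ a.s. These assumptions are in force throughout. They allow any prior for a constant drift, hidden Markov and Gaussian drifts independent of $W$, expert opinions, non-traded assets and bans on short sales.

For $L>0$, $\eps\in(0,1)$ and a continuous, strictly increasing utility $U:[0,\infty)\to\R$, consider
\begin{equation}\label{prob}
u(x_0)=\sup\big\{\E[U(X(T))]:\ X\text{ admissible},\ \P(X(T)\ge L)\ge1-\eps\big\}.
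\end{equation}
The \emph{critical wealth} $\hat x_\eps$ is the infimum of the $x_0>0$ for which \eqref{prob} is feasible.

\subsection{Change of measure}

We realize the model on $\Omega=C_0([0,T];\R^d)\times E$, with points $(y,e)$ and with $Y$ as the coordinate process. Let $\Q$ be the product of Wiener measure and $\nu$. Let $\bar\F=(\bar{\mathcal F}_t)$ be $\F$ enlarged by $\mathcal E$ at time $0$. Then $Y$ is a $\Q$-Brownian motion in both filtrations. By the Cameron--Martin theorem, applied for each $e$,
\[
\frac{d\P}{d\Q}\Big|_{\bar{\mathcal F}_t}=\Lambda(t):=\exp\Big(\int_0^t\eta\cdot dY-\frac12\int_0^t|\eta|^2du\Big).
\]
For $x\in(0,1)$ let $\Z(x)$ be the set of wealth processes $Z$ with $Z(0)=x$ and $0\le Z\le1$. For $0\le f\in L^1(\Q)$ define
\[
w_f(x)=\sup_{Z\in\Z(x)}\E^\Q[fZ(T)],\qquad p(x)=w_{\Lambda(T)}(x)=\sup_{Z\in\Z(x)}\E[Z(T)].
\]
These functions are concave. For every $c>0$ we have
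\[
x\le p(x)\le cx+\E^\Q(\Lambda(T)-c)^+,\qquad 1-p(x)\ge c\big(1-x-\Q(\Lambda(T)<c)\big).
\]
Hence $p(0+)=0$, $p(1-)=1$ and $p<1$. So $p$ is a bijection of $(0,1)$ with positive right derivative. Let $q$ be its inverse, and put $q(0)=0$.

\subsection{The cost of a distribution}

For a random variable $\xi\ge0$ with $\P(\xi=0)>0$, put
\[
C(\xi)=\int_0^\infty q\big(\P(\xi>l)\big)\,dl .
\]

\begin{proposition}\label{layers}
If such a $\xi$ takes finitely many values and $C(\xi)<x_0e^{rT}$, then some admissible $X(T)$ dominates $\xi$ in the first stochastic order. Moreover, $\hat x_\eps=Le^{-rT}q(1-\eps)$.
\end{proposition}

\begin{proof}
Let $0=l_0<\dots<l_n$ be the atoms of $\xi$, and put $c_k=l_k-l_{k-1}$ and $G_k=\P(\xi\ge l_k)$. Then $C(\xi)=\sum c_kq(G_k)$. Choose $x_k\in(q(G_k),1)$ with $\sum c_kx_k\le x_0e^{rT}$, and keep any remaining capital in the bond. There are $Z_k\in\Z(x_k)$ and $t<T$ such that $b_k:=\E[Z_k(t)]>G_k$ for all $k$.

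Put $V=\sum c_kZ_k(t)$ and $V^c=\sum c_k\ind_{\{\upsilon\le b_k\}}$, with $\upsilon$ uniform on $(0,1)$. These variables have the same mean, and $\P(V^c\ge l_k)\ge\min_{j\le k}b_j>G_k$. For real $l$ and $\beta=\P(V>l)$,
\[
\E(V-l)^+\le\sum c_k\min(b_k,\beta)-l\beta=\E[(V^c-l)\ind_{\{\upsilon\le\beta\}}]\le\E(V^c-l)^+ .
\]
So $V$ precedes $V^c$ in the convex order. By the theorem of \citet{Str} there is a probability kernel $\mathsf k(v,\cdot)$ with mean $v$ that carries the law of $V$ to that of $V^c$.

We realize this kernel by a short gamble. Fix $t'\in(t,T)$ and a predictable unit vector $\mathsf n(u)\in K(u)$, and trade with $\alpha(u)=\mathsf n(u)/(t'-u)$ on $(t,t')$. Under $\Q$ the gains are a deterministic time change of a Brownian motion which is independent of $\bar{\mathcal F}_t$ and runs for an infinite time. Start from $V$. Wait until the wealth reaches either the lowest atom of $\mathsf k(V,\cdot)$ or the barycentre of the other atoms. Stop in the first case, and repeat with the remaining atoms in the second. The wealth stays nonnegative, and its final value $V'$ has $\Q$-law $\mathsf k(V,\cdot)$ given $\bar{\mathcal F}_t$. Therefore
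\[
|\P(V'\ge l_k)-\P(V^c\ge l_k)|\le\E^\Q|\Lambda(t')-\Lambda(t)|.
\]
The right side tends to $0$ as $t'\downarrow t$, which proves the first assertion.

Taking $\xi$ with values $0$ and $L$ gives $\hat x_\eps\le Le^{-rT}q(1-\eps)$. Conversely, let $X$ be feasible with $x=X(0)/L<1$. Stopping $X/L$ when it reaches $1$ gives $Z\in\Z(x)$ with $\E[Z(T)]\ge1-\eps$. Hence $x\ge q(1-\eps)$.
\end{proof}

The \emph{implied Sharpe ratio} over the period $[0,T]$ is therefore
\[
s(\eps)=\Phi^{-1}(1-\eps)-\Phi^{-1}\big(q(1-\eps)\big)\ge0 .
\]

\section{Main Results}\label{results}

We write $\varphi=\Phi'$ and $I=\varphi\circ\Phi^{-1}$. The function $I$ is strictly concave on $[0,1]$ and vanishes at the endpoints. A prime on a concave function denotes the right derivative.

\begin{theorem}\label{ehr}
Let $\lambda_0,\lambda_1>0$ with $\lambda_0+\lambda_1=1$. Let $f_0,f_1,f_*:\Omega\to[0,\infty)$ be measurable and square integrable under $\Q$, and suppose that
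\begin{equation}\label{hyp}
f_*(\lambda_0y_0+\lambda_1y_1,e)\le f_0(y_0,e)^{\lambda_0}f_1(y_1,e)^{\lambda_1}
\end{equation}
for all paths $y_0,y_1$ and all $e\in E$. Then $w_{f_0},w_{f_1},w_{f_*}$ are nondecreasing and, for all $z_0,z_1\in\R$,
\begin{equation}\label{concl}
w_{f_*}'\big(\Phi(\lambda_0z_0+\lambda_1z_1)\big)\le w_{f_0}'\big(\Phi(z_0)\big)^{\lambda_0}\,w_{f_1}'\big(\Phi(z_1)\big)^{\lambda_1}.
\end{equation}
\end{theorem}

The proof is in Section \ref{coupling}.

\begin{remark}\label{stable}
Inequality \eqref{concl} is preserved under pointwise convergence of triples of nondecreasing concave functions. Indeed, if $w_n\to w$, then $w'(x)\le\liminf w_n'(x)$, and $\limsup w_n'(\tilde x)\le w'(x)$ for $\tilde x>x$. Apply the inequality at $z_i+h$, pass to the limit, and let $h\downarrow0$.
\end{remark}

\begin{remark}
Let $E$ be a point, $\mathsf K=\R^d$ and $T=1$. Then $w_f'(x)=\inf\{c:\Q(f>c)\le x\}$. Take compact sets $A_0,A_1$, put $A_*=\lambda_0A_0+\lambda_1A_1$, and let $f_j=\exp\operatorname{dist}(y(1),A_j)$. Then \eqref{concl} gives the Ehrhard--Borell inequality $\Phi^{-1}(\gamma_d(A_*))\ge\sum_i\lambda_i\Phi^{-1}(\gamma_d(A_i))$ for the standard Gaussian measure $\gamma_d$.
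\end{remark}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,T];\R^d)$. Let $\eta^K(t)$ be the projection of $\eta(t)$ on $K(t)$, and put $\Sigma=\|\eta^K\|$. A process is \emph{observable} if it agrees $dt\otimes\P$-a.e.\ with an $\F$-predictable one. We call the market \emph{essentially Black--Scholes} if $\eta^K$ is observable and $\Sigma$ is a.s.\ constant.

\begin{theorem}\label{main}
In every market of Section \ref{model} the following hold.
\begin{enumerate}
\item The function $p$ is continuously differentiable, and $z\mapsto\log p'(\Phi(z))$ is convex on $\R$.
\item The function $s$ is nondecreasing on $(0,1)$, and $s(1-)=\operatorname{ess\,sup}\Sigma$.
\item If the market is essentially Black--Scholes, then $s\equiv\Sigma$. Otherwise $s$ is strictly increasing on $(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Convexity.} Suppose first that $\eta$ is bounded and is constant in time on the intervals of a deterministic grid. Then $\Lambda(T)\in L^2(\Q)$, and $\log\Lambda(T)$ is affine in $y$ for each $e$. So Theorem \ref{ehr} applies with $f_0=f_1=f_*=\Lambda(T)$.

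A general $\eta$ is a limit of such processes $\eta_n$, with $\|\eta_n-\eta\|\to0$ in probability. The densities converge in probability and have mean one, so they converge in $L^1(\Q)$. Since $\Z(x)$ does not depend on $\eta$, the functions $p_n$ converge to $p$. By Remark \ref{stable}, the finite function $g(z)=\log p'(\Phi(z))$ is convex. It is therefore continuous, which proves part 1.

\emph{Monotonicity.} This step is a one-dimensional form of the contraction principle of \citet{Caf}. Put $b(z)=\Phi^{-1}(p(\Phi(z)))$. Then $s(\eps)=b(z)-z$ when $\Phi(b(z))=1-\eps$, and $\Phi\circ b$ is the distribution function with density $e^g\varphi$.

Fix $z$. A supporting line of $g$ at $z$ gives constants $k>0$ and $c$ such that
\[
e^{g(t)}\varphi(t)\ge k\varphi(t+c)\quad\text{for all }t,\quad\text{with equality at }t=z .
\]
Integrating on each side of $z$ shows that $k\le1$, and that $\Phi(b(z))=k\Phi(z+c)+(1-k)\beta$ for some $\beta\in[0,1]$. By concavity of $I$,
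\[
\varphi(b(z))=I\big(\Phi(b(z))\big)\ge kI\big(\Phi(z+c)\big)=e^{g(z)}\varphi(z)=\varphi(b(z))\,b'(z),
\]
with strict inequality if $k<1$. If $g$ is affine, then $k=1$, $b(z)=z+c$ and $s$ is constant. Otherwise $k<1$ for every $z$, so $b'<1$ everywhere and $s$ is strictly increasing.

\emph{Two bounds.} Let $v$ be an observable process that depends only on $(t,e)$, with $v(t)\in K(t)$ and $\|v\|\le1$. We claim that
\begin{equation}\label{bounds}
\E\,\Phi(z+\langle v,\eta\rangle)\le p(\Phi(z))\le\E\,\Phi(z+\Sigma).
\end{equation}
For the lower bound we may assume $\|v\|<1$, by scaling. By It\^o's formula,
\[
Z(t)=\Phi\bigg(\frac{z+\int_0^tv\cdot dY}{(1-\int_0^t|v|^2du)^{1/2}}\bigg)
\]
belongs to $\Z(\Phi(z))$. A Gaussian integration gives $\E[Z(T)\mid\mathcal E]=\Phi(z+\langle v,\eta\rangle)$.

For the upper bound we use an auxiliary market, as in \citet{CK}. Let $\Q'$ be defined like $\P$, with $\eta-\eta^K$ in place of $\eta$. The vector $\eta-\eta^K$ lies in the polar cone of $K$ and is orthogonal to $\eta^K$. Hence every $Z\in\Z(\Phi(z))$ is a $(\Q',\bar\F)$-supermartingale. Also $d\P/d\Q'=e^{J-\Sigma^2/2}$, where $J=\int_0^T\eta^K\cdot dY$ has $\Q'$-law $N(0,\Sigma^2)$ given $\mathcal E$. The Neyman--Pearson lemma, applied conditionally on $\mathcal E$, gives
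\begin{equation}\label{np}
\E[Z(T)\mid\mathcal E]\le\Phi(z+\Sigma).
\end{equation}
This proves \eqref{bounds}. Where $\Sigma>0$, equality in \eqref{np} forces $Z(T)=\ind_{\{J\ge-z\Sigma\}}$.

\emph{The limit.} Put $\bar s=\operatorname{ess\,sup}\Sigma$. By \eqref{bounds}, $s\le\bar s$. Let $h$ run through a countable dense subset of the unit ball of $L^2$, and let $h^K(t)$ be the projection of $h(t)$ on $K(t)$. Each $h^K$ is $\G$-predictable with $\|h^K\|\le1$, and $\sup_h\langle h^K,\eta\rangle=\Sigma$. So for $c<\bar s$ there is an $h$ with $\beta:=\P(\langle h^K,\eta\rangle>c)>0$. Then \eqref{bounds} gives $p(\Phi(z))\ge\beta\Phi(z+c)$. Since
\begin{equation}\label{tail}
\Phi^{-1}(\beta\Phi(t))-t\to0\quad\text{as }t\to-\infty,
\end{equation}
we obtain $s(1-)\ge c$. This proves part 2.

\emph{The constant case.} If the market is essentially Black--Scholes, take $v=\eta^K/\Sigma$ in \eqref{bounds}, or $v=0$ if $\Sigma=0$. The two bounds agree, so $s\equiv\Sigma$.

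Conversely, let $s$ be constant, so that $s\equiv\bar s<\infty$. The terminal values of $\Z(1/2)$ form a bounded, closed, convex subset of $L^2(\Q)$, on which $\E[\,\cdot\,]$ is affine and continuous. So some $Z\in\Z(1/2)$, with integrand $\alpha$, attains $p(1/2)=\Phi(\bar s)$. By \eqref{np}, $\Sigma=\bar s$ a.s. If $\bar s=0$ we are done. Otherwise $Z(T)=\ind_{\{J\ge0\}}$. Put $\varrho(t)^2=\int_t^T|\eta^K|^2du$. Since $Z$ is a $(\Q,\bar\F)$-martingale,
\[
Z(t)=\Phi\Big(\varrho(t)^{-1}\int_0^t\eta^K\cdot dY\Big)\quad\text{while }\varrho(t)>0,
\]
and $Z(t)\in\{0,1\}$ afterwards. Thus $\eta^K=0$ a.e.\ after $Z$ leaves $(0,1)$. Before that time, $\kappa:=\alpha/I(Z)$ equals $\eta^K/\varrho$, and therefore
\[
\eta^K(t)=\bar s\,\kappa(t)\exp\Big(-\frac12\int_0^t|\kappa|^2du\Big).
\]
Hence $\eta^K$ is observable.
\end{proof}

\begin{corollary}\label{sharp}
Let $0<\eps'<\eps<1$, and put $x=\hat x_\eps e^{rT}/L$ and $x'=\hat x_{\eps'}e^{rT}/L$. Then
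\begin{equation}\label{range}
\Phi\big(\Phi^{-1}(x)+\Phi^{-1}(1-\eps')-\Phi^{-1}(1-\eps)\big)\le x'\le1-\frac{\eps'}{\eps}(1-x).
\end{equation}
Equality holds on the left if and only if the market is essentially Black--Scholes. Given $x\in(0,1-\eps)$, every $x'$ in \eqref{range} below the right endpoint occurs for one stock and a prior with at most two points.
\end{corollary}

\begin{proof}
The left inequality says that $s(\eps')\le s(\eps)$, so it and its equality case follow from Theorem \ref{main}. The right inequality follows from the concavity of $p$ and $p(1-)=1$.

For the last assertion, let $d=1$ and $\mathsf K=\R$. Let $\sqrt T\eta$ be constant in time, equal to $c>0$ with probability $\beta$ and to $0$ otherwise. The bounds \eqref{bounds} agree for $v=T^{-1/2}$, so
\begin{equation}\label{two}
p(\Phi(z))=(1-\beta)\Phi(z)+\beta\Phi(z+c).
\end{equation}
For $c\ge c_0:=\Phi^{-1}(1-\eps)-\Phi^{-1}(x)$ there is a unique $\beta\in(0,1]$ with $p(x)=1-\eps$. The resulting $x'$ is continuous in $c$, and it equals the left endpoint at $c=c_0$. As $c\to\infty$, $p$ converges to the affine function through $(x,1-\eps)$ and $(1,1)$. So $x'$ tends to the right endpoint.
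\end{proof}

We now return to problem \eqref{prob}. The \emph{matched market} has the same interest rate, one stock with known Sharpe ratio $s(\eps)/\sqrt T$, and no portfolio constraint. Its critical wealth at level $\eps$ is again $\hat x_\eps$.

\begin{theorem}\label{sshape}
Let $x_0>\hat x_\eps$. Let $\xi$ be a terminal wealth attainable from $x_0$ in the matched market, with $\P(\xi=0)=\eps$ and $\P(\xi\ge L)=1-\eps$. Then, in the original market,
\[
u(x_0)\ge\E[U(\xi)].
\]
The inequality is strict if the original market is not essentially Black--Scholes, $\xi$ is not a.s.\ constant on $\{\xi>0\}$, and $\E[U(\xi)]<\infty$.
\end{theorem}

\begin{proof}
For $l\ge0$ put $G(l)=\P(\xi>l)\le1-\eps$. By the Neyman--Pearson lemma, the risk-neutral probability of $\{\xi>l\}$ in the matched market is at least $\Phi(\Phi^{-1}(G(l))-s(\eps))$. If $G(l)>0$, Theorem \ref{main} gives
\begin{equation}\label{cheap}
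\Phi\big(\Phi^{-1}(G(l))-s(\eps)\big)\ge\Phi\big(\Phi^{-1}(G(l))-s(1-G(l))\big)=q(G(l)).
\end{equation}
Integrating in $l$ and using the budget constraint, we get $C(\xi)\le x_0e^{rT}$.

Choose finitely valued $\xi_n\uparrow\xi$ with $L\ind_{\{\xi>0\}}\le\xi_n$, and with $\xi_n<\xi$ on $\{\xi>L\}$. If $\P(\xi>L)>0$, then $C(\xi_n)<C(\xi)$. Otherwise $C(\xi_n)=\hat x_\eps e^{rT}$. In both cases $C(\xi_n)<x_0e^{rT}$. Proposition \ref{layers} gives a terminal wealth that dominates $\xi_n$, and so satisfies the VaR constraint. Hence $u(x_0)\ge\E[U(\xi_n)]$, and the right side increases to $\E[U(\xi)]$.

Under the further assumptions, \eqref{cheap} is strict on an interval of values of $l$. So $C(\xi)<x_0e^{rT}$, and the previous paragraph applies to $(1+h)\xi$ for small $h>0$.
\end{proof}

\begin{remark}
Let $U(x)=U_1(x-\theta)$ for $x\ge\theta$ and $U(x)=-U_2(\theta-x)$ for $x<\theta$, with $L<\theta$. As in \citet{ZDZ}, let $U_1,U_2$ be strictly increasing, strictly concave and continuously differentiable, with $U_i(0)=0$ and $U_i'(0+)=\infty$. Let $U_1$ be unbounded, with $U_1'(\infty)=0$ and asymptotic elasticity below one.

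For $s(\eps)>0$ and $x_0>\hat x_\eps$, \citet{DZ} find the optimal terminal wealth $\xi$ in the matched market. It is unbounded, has finite expected utility, and takes values in $\{0,L\}\cup(\theta,\infty)$. If the constraint binds there, that is, if $\P(\xi\ge L)=1-\eps$, then Theorem \ref{sshape} applies. Their value is then the minimum of $u(x_0)$ over all markets of Section \ref{model} with the same $r$, $T$ and $\hat x_\eps$. Only essentially Black--Scholes markets can attain this minimum.
\end{remark}

\section{The Coupling Argument}\label{coupling}

This section proves Theorem \ref{ehr}. Unless stated otherwise, martingales refer to $(\Q,\F)$.

\subsection{Bounded controls and the adjoint process}

For $R>0$ let $\Z_R(x)$ consist of the $Z\in\Z(x)$ whose integrand satisfies $|\alpha|\le RI(Z)$. Let $w_{f,R}$ be the corresponding value function. By It\^o's formula, $\Z_R(\Phi(z))$ consists exactly of the processes $Z=\Phi(a)$ with
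\begin{equation}\label{sde}
da=\kappa\cdot dY+\tfrac12|\kappa|^2a\,dt,\qquad a(0)=z,
\end{equation}
where $\kappa=\alpha/I(Z)$ is predictable with values in $K_R(t):=K(t)\cap\{|c|\le R\}$. The solution does not explode: with $A(t)=\int_0^t|\kappa|^2du$,
\begin{equation}\label{explicit}
a(t)=e^{A(t)/2}\Big(z+\int_0^te^{-A/2}\kappa\cdot dY\Big).
\end{equation}

Since $I$ is concave, the constraint is jointly convex in $(Z,\alpha)$, so $w_{f,R}$ is concave. By \eqref{explicit} it is nondecreasing. The terminal values of $\Z_R(x)$ form a bounded convex subset of $L^2(\Q)$, which is closed by the It\^o isometry. So an optimizer exists when $f\in L^2(\Q)$.

We also have $w_{f,R}\uparrow w_f$ as $R\to\infty$. To see this, take $Z\in\Z(x)$ and $c\in(0,1)$. The process $x+c(Z-x)$ stays in a compact subinterval of $(0,1)$. Replace its integrand by $c\alpha\ind_{\{|\alpha|\le n\}}$, and stop on leaving a slightly larger compact subinterval. The result lies in $\Z_R(x)$ for large $R$. Its terminal value tends to $Z(T)$ in probability as $n\to\infty$ and then $c\uparrow1$.

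\begin{lemma}\label{adjoint}
Let $0\le f\in L^2(\Q)$, and let $(a,\kappa)$ be optimal for $w_{f,R}(\Phi(z))$. There are a c\`adl\`ag adapted process $m$, with $0\le m\le\|f\|_\infty\le\infty$ and $m(T)=f$, and a predictable process $\zeta$, with the following properties.
\begin{enumerate}
\item $w_{f,R}'(\Phi(z))=\E^\Q[m(0)]$.
\item For $dt\otimes\Q$-a.e.\ $(t,\omega)$ we have $\zeta\cdot(\kappa-c)\ge0$ for all $c\in K_R(t)$.
\item For $N>|z|$ and $\rho=\inf\{t:|a(t)|\ge N\}\wedge T$, the process
\[
H(t)=m(t\wedge\rho)-\int_0^{t\wedge\rho}a\,\kappa\cdot\zeta\,du
\]
is a square integrable martingale with $d[H,Y]=\zeta\ind_{[0,\rho]}\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $\Gamma=e^{A/2}\varphi(a)/\varphi(z)$ is positive and bounded, and $d\Gamma=-\Gamma a\,\kappa\cdot dY$. Under $d\tilde\Q=\Gamma(T)\,d\Q$, the process $\tilde Y=Y+\int a\kappa\,dt$ is a Brownian motion. Let $m(t)=\E^{\tilde\Q}[f\mid\mathcal F_t]$, which is a square integrable $\tilde\Q$-martingale. Let $\zeta$ be its Kunita--Watanabe integrand with respect to $\tilde Y$, so that $d[m,Y]=\zeta\,dt$.

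By Girsanov's theorem, $H$ is a local $\Q$-martingale. The variable $\sup|H|$ is $\mathcal F_\rho$-measurable and lies in $L^2(\tilde\Q)$, and $\Gamma(\rho)\ge\varphi(N)/\varphi(z)$. This proves part 3.

Keep $\kappa$ fixed and vary the initial wealth. By \eqref{explicit}, the payoff $\E^\Q[f\Phi(a(T))]$ is differentiable, with derivative $\E^\Q[f\Gamma(T)]=\E^\Q[m(0)]$ at $\Phi(z)$. It touches the concave function $w_{f,R}$ from below at that point. This proves part 1.

Now let $\kappa'$ be another control, and use the control $\kappa+h\beta$ with $\beta=\kappa'-\kappa$ and $0\le h\le1$. By \eqref{explicit}, the state is differentiable in $h$ in every $L^k(\Q)$, $k<\infty$, uniformly in $t$. So the derivative $\dot Z$ of the wealth at $h=0$ solves
\[
d\dot Z=(\varphi(a)\beta-a\dot Z\kappa)\cdot dY,\qquad\dot Z(0)=0 .
\]
The solution is $\dot Z=\varphi(z)\Gamma\int e^{-A/2}\beta\cdot d\tilde Y$. Optimality gives
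\[
0\ge\E^\Q[f\dot Z(T)]=\varphi(z)\,\E^{\tilde\Q}\int_0^Te^{-A/2}\beta\cdot\zeta\,dt .
\]
We may multiply $\beta$ by the indicator of any predictable set, so $\beta\cdot\zeta\le0$ a.e. Finally, take for $\kappa'$ the projection of $\sigma^\top k$ on the ball of radius $R$, with $k$ in a countable dense subset of $\mathsf K$. These controls are pointwise dense in $K_R(t)$, which proves part 2.
\end{proof}

\subsection{Adapted shifts of the return path}

For a bounded predictable process $\gamma$, define
\[
\Theta(y,e)=\Big(y+\int_0^\cdot\gamma(t,y,e)\,dt,\ e\Big).
\]

\begin{lemma}\label{shift}
For every measurable $\xi$,
\begin{equation}\label{ac}
\E^\Q|\xi\circ\Theta|\le e^{T\|\gamma\|_\infty^2/2}\,\|\xi\|_{L^2(\Q)} .
\end{equation}
If $H$ is a square integrable martingale with $d[H,Y]=\zeta\,dt$, then $H\circ\Theta-\int(\zeta\circ\Theta)\cdot\gamma\,dt$ is a martingale.
\end{lemma}

\begin{proof}
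Let $\ell=\exp(-\int_0^T\gamma\cdot dY-\frac12\|\gamma\|^2)$. By Girsanov's theorem in $\bar\F$, the law of $\Theta$ under $\ell\,d\Q$ is $\Q$. Since $\E^\Q[\ell^{-1}]\le e^{T\|\gamma\|_\infty^2}$, the Cauchy--Schwarz inequality gives \eqref{ac}.

Thus composition with $\Theta$ respects null sets. Since $\Theta$ is nonanticipative, it also preserves adaptedness and predictability. For square integrable predictable $\psi$ we have
\begin{equation}\label{compose}
\Big(\int\psi\cdot dY\Big)\circ\Theta=\int(\psi\circ\Theta)\cdot(dY+\gamma\,dt).
\end{equation}
This is clear for simple $\psi$, and it extends by \eqref{ac}.

Suppose now that $H(T)=F(y)G(e)$ with $F$ and $G$ bounded. Then $H(t)=F(t)G(t)$, where $F(t)=\E^\Q[F]+\int_0^t\psi\cdot dY$, and $G(t)$ is the c\`adl\`ag martingale of $G$ on $E$. By independence, $G(\cdot)$ is an $\F$-martingale with $[G,Y]=0$. So $\zeta(t)=G(t-)\psi(t)$. The shift leaves $G(\cdot)$ unchanged. By \eqref{compose} and the product rule, $H\circ\Theta-\int(\zeta\circ\Theta)\cdot\gamma\,dt$ is a local martingale. Its supremum is integrable by \eqref{ac}, so it is a martingale.

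Such products span a dense subspace of $L^2(\Q)$. By \eqref{ac}, the value of the process at each time is a continuous linear function of $H(T)$, from $L^2(\Q)$ to $L^1(\Q)$. The general case follows.
\end{proof}

\subsection{Proof of Theorem \ref{ehr}}

By Remark \ref{stable}, it suffices to prove \eqref{concl} for the functions $w_{f_j,R}$ with $R$ fixed. For the same reason we may assume that $f_*$ is bounded, since truncating $f_*$ preserves \eqref{hyp}. Below, $i$ runs over $\{0,1\}$ and $j$ over $\{0,1,*\}$.

Fix $h>0$ and put $z_*=\lambda_0z_0+\lambda_1z_1+h$. Let $(a_j,\kappa_j,m_j,\zeta_j)$ be given by Lemma \ref{adjoint} for $f_j$ and $z_j$, and put $d_j=w_{f_j,R}'(\Phi(z_j))$. Fix $M>0$ and $N>\max_j|z_j|$. Let $\bar a_j$ be $a_j$ truncated to $[-N,N]$.

\emph{Step 1: the three paths.} We would like to run the $j$th strategy along a path with drift $\hat\gamma_j$, where
\begin{equation}\label{feedback}
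\delta_i=\kappa_*-\kappa_i,\qquad
\hat\gamma_i=-\bar a_i\kappa_i+(M+|\bar a_i|)\delta_i,\qquad
\hat\gamma_*=\lambda_0\hat\gamma_0+\lambda_1\hat\gamma_1,
\end{equation}
and each pair $(\bar a_j,\kappa_j)$ is evaluated along its own path. The controls are only measurable, so we solve this feedback system approximately.

Choose simple processes $(\bar a_j^n,\kappa_j^n)$, bounded by $N$ and $R$ respectively, that converge to $(\bar a_j,\kappa_j)$ in $L^2(dt\otimes\Q)$. For each $n$ we take a common deterministic grid, and we take the values on $(t_k,t_{k+1}]$ to be measurable with respect to $\sigma(Y(u),u\le t_k)\otimes\mathcal G_{t_k}$. We define drifts $\gamma_j^n$ and their shifts $\Theta_j^n$ one grid interval at a time, by inserting $(\bar a_j^n,\kappa_j^n)\circ\Theta_j^n$ in \eqref{feedback}. The drifts are predictable and are bounded uniformly in $n$, and
\begin{equation}\label{linear}
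\gamma_*^n=\lambda_0\gamma_0^n+\lambda_1\gamma_1^n .
\end{equation}

From now on $a_j,\kappa_j,m_j,\zeta_j$ denote the original processes composed with $\Theta_j^n$, and $\delta_i,\hat\gamma_j$ are formed from these. We suppress $n$, and $o(1)$ refers to $n\to\infty$ with $M$ and $N$ fixed. By \eqref{ac}, the errors $\Delta_j=\gamma_j-\hat\gamma_j$ tend to $0$ in $L^1(dt\otimes\Q)$. They are also uniformly bounded. By \eqref{sde} and \eqref{compose},
\begin{equation}\label{shifted}
da_j=\kappa_j\cdot dY+\big(\kappa_j\cdot\gamma_j+\tfrac12|\kappa_j|^2a_j\big)dt .
\end{equation}

Put $D=a_*-\lambda_0a_0-\lambda_1a_1$, so that $D(0)=h$. Let $\tau$ be the first time at which $D=0$ or $\max_j|a_j|=N$. Let $\Omega_0$ be the event that there is no such time in $[0,T]$, and put $\tau=T$ on $\Omega_0$.

\emph{Step 2: the adjoint processes.} By \eqref{ac}, the processes $\zeta_j\ind_{[0,\tau]}$ are uniformly integrable with respect to $dt\otimes\Q$ as $n$ varies. Hence $\E^\Q\int_0^\tau|\zeta_j||\Delta_j|\,dt\to0$. Part 3 of Lemma \ref{adjoint}, Lemma \ref{shift} and optional stopping give
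\[
\E^\Q[m_j(\tau)]=d_j+\E^\Q\int_0^\tau\zeta_j\cdot(\hat\gamma_j+a_j\kappa_j)\,dt+o(1).
\]
Here we used that $m_j(0)$ depends only on $e$, so it is unchanged by the shift. On $[0,\tau]$,
\[
\hat\gamma_i+a_i\kappa_i=(M+|a_i|)\delta_i,\qquad
\hat\gamma_*+a_*\kappa_*=D\kappa_*+\sum_i\lambda_i(M+|a_i|+a_i)\delta_i .
\]
The set $K_R(t)$ depends only on $e$. It therefore contains all three controls, as well as $0$. Part 2 of Lemma \ref{adjoint} gives
\[
\zeta_i\cdot\delta_i\le0,\qquad\zeta_*\cdot\delta_i\ge0,\qquad\zeta_*\cdot\kappa_*\ge0 .
\]
Since $D\ge0$ on $[0,\tau]$, we conclude that
\begin{equation}\label{signs}
\E^\Q[m_i(\tau)]\le d_i+o(1),\qquad\E^\Q[m_*(\tau)]\ge d_*+o(1).
\end{equation}

\emph{Step 3: the coupling rarely fails.} Put $\delta=\lambda_0\delta_0+\lambda_1\delta_1$. We use \eqref{feedback}--\eqref{shifted} and the identity $|\kappa_*|^2-|\kappa_i|^2=2\kappa_i\cdot\delta_i+|\delta_i|^2$. The terms $a_i\kappa_i\cdot\delta_i$ cancel, and on $[0,\tau]$ we obtain
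\[
dD=\delta\cdot dY+\Big[\tfrac12|\kappa_*|^2D+\sum_i\lambda_i\big(M+|a_i|+\tfrac12a_i\big)|\delta_i|^2+\sum_i\lambda_i\delta_i\cdot\Delta_i\Big]dt .
\]
The bracket is at least $M|\delta|^2-2R\sum_i\lambda_i|\Delta_i|$. Therefore
\[
\Q(D(\tau)=0)\le\Q\Big(\sup_{t\le T}\Big\{-\int_0^t\delta\cdot dY-M\int_0^t|\delta|^2du\Big\}\ge\frac h2\Big)+o(1)\le e^{-Mh}+o(1).
\]
The last step is the maximal inequality for the stochastic exponential of $-2M\int\delta\cdot dY$.

On $[0,\tau]$ the drift in \eqref{shifted} is bounded in absolute value by $c(1+\max_j|a_j|)+R|\Delta_j|$, where $c$ depends only on $M$ and $R$. The inequalities of Doob and Gronwall give $\E^\Q[\max_j|a_j(\tau)|]\le c'+o(1)$, with $c'$ independent of $N$ and $n$. Hence
\begin{equation}\label{fail}
\Q(\Omega_0^c)\le e^{-Mh}+c'/N+o(1).
\end{equation}

\emph{Step 4: conclusion.} On $\Omega_0$ we have $m_j(\tau)=f_j\circ\Theta_j$ a.s. So \eqref{linear} and \eqref{hyp} give $m_*(\tau)\le m_0(\tau)^{\lambda_0}m_1(\tau)^{\lambda_1}$ there. By H\"older's inequality,
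\[
\E^\Q[m_*(\tau)]\le\E^\Q[m_0(\tau)]^{\lambda_0}\,\E^\Q[m_1(\tau)]^{\lambda_1}+\|f_*\|_\infty\Q(\Omega_0^c).
\]
Insert \eqref{signs} and \eqref{fail}. Let $n\to\infty$, then $N\to\infty$, and then $M\to\infty$. This gives $d_*\le d_0^{\lambda_0}d_1^{\lambda_1}$. Finally let $h\downarrow0$ and use the right continuity of $w_{f_*,R}'$. \qed

\section{Examples}\label{examples}

\subsection{Learning from prices alone}

Theorem \ref{main} says that at very low confidence the critical wealth reflects the best possible drift. Without side information, at very high confidence it reflects the worst drift in the convex hull of the support of the prior.

\begin{proposition}\label{limit}
Suppose that $\mathcal G_t$ is trivial for $t<T$ and that $\sigma$ is deterministic. Let $\mathcal S$ be the support of the law of $\eta$ in $L^2([0,T];\R^d)$. Then
\[
s(0+)=s_*:=\inf\{\|h^K\|:\ h\in\operatorname{conv}\mathcal S\}.
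\]
\end{proposition}

\begin{proof}
We have $\|h^K\|=\max_v\langle v,h\rangle$, where $v$ runs over the weakly compact convex set $\{v(t)\in K(t),\ \|v\|\le1\}$. By the minimax theorem, one such $v$ satisfies $\langle v,h\rangle\ge s_*$ on $\mathcal S$. So \eqref{bounds} gives $s\ge s_*$.

Conversely, let $h$ be a convex combination of points of $\mathcal S$. Condition $\nu$ on $\eta$ lying in a small ball around each of these points, and mix the results with the same weights. This gives a probability $\nu'$ with bounded density with respect to $\nu$. Under $\nu'$, $\|\eta\|$ is bounded, and the mean $\bar\eta$ of $\eta$ is as close to $h$ as we wish. Jensen's inequality under $\nu'$ gives, for some $\beta>0$,
\[
\E^\Q[\Lambda(T)\mid Y]\ge\beta\exp\Big(\int_0^T\bar\eta\cdot dY-\tfrac12\|\bar\eta\|^2\Big).
\]
Wealth processes depend only on $Y$. So \eqref{bounds}, applied to the known drift $\bar\eta$, yields $1-p(\Phi(z))\ge\beta\Phi(-z-\|\bar\eta^K\|)$. By \eqref{tail}, $s(0+)\le\|\bar\eta^K\|$.
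\end{proof}

In the model of \citet{ZDZ} the drift takes two values $\mu^l<\mu^h$. If $\mu^l<r<\mu^h$, it follows that $s$ increases strictly from $0$ to $\sqrt T\max(\mu^h-r,\,r-\mu^l)/\sigma$, for any positive prior weights.

\subsection{Size of the effect}

Take $T=25$, and let the Sharpe ratio be $0.4$ with probability $0.9$ and $0$ otherwise. This is \eqref{two} with $c=2$ and $\beta=0.9$. Table \ref{tab} compares the critical wealth with the Gaussian extrapolation from $\eps=0.05$, which is the left side of \eqref{range}. For $\eps=0.005$, no strategy started from the extrapolated capital can bring the shortfall probability below $0.012$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\eps$ & 0.05 & 0.01 & 0.005 & 0.001\\
\midrule
Implied Sharpe ratio $s(\eps)$ & 1.38 & 1.02 & 0.92 & 0.76\\
Critical wealth & 0.605 & 0.904 & 0.951 & 0.990\\
Gaussian extrapolation & 0.605 & 0.829 & 0.885 & 0.957\\
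Least shortfall probability from that capital & 0.050 & 0.019 & 0.012 & 0.0044\\
\bottomrule
\end{tabular}
\caption{Rounded values from \eqref{two}. Wealth is in units of $Le^{-rT}$.}\label{tab}
\end{table}

\subsection{Independence cannot be dropped}

Let $d=1$ and $\mathsf K=\R$, and let $d\P/d\Q$ be proportional to $\exp(-Y(T)^2)$. The market price of risk is then a decreasing linear function of $Y(t)$. So returns revert to the mean, and the drift depends on the noise. The market is complete and the density is not constant, so $p(x)>x$ and $s>0$. The density is also bounded, so $p(x)\le cx$ for some $c$, and \eqref{tail} gives $s(1-)=0$. Thus $s$ fails to be nondecreasing.

\section{Conclusions}\label{conc}

Suppose that the drift, the observed volatility and the side information are independent of the return noise. Then, under any closed convex cone constraint, the marginal probability of meeting a VaR target is log-convex in the probit of wealth. As a consequence, Gaussian extrapolation to a higher confidence level understates the critical wealth unless the market is essentially Black--Scholes. The explicit Black--Scholes solution with a binding constraint also gives a sharp lower bound for the S-shaped problem.

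These results concern the critical wealth and the value. We have not shown that the supremum in \eqref{prob} is attained in the incomplete case. It also remains to determine which forms of dependence between drift and noise preserve the monotonicity of $s$.

\begin{thebibliography}{99}

\bibitem[Basak and Shapiro(2001)]{BS} Basak, S., Shapiro, A. (2001). Value-at-risk-based risk management: optimal policies and asset prices. Review of Financial Studies, 14, 371--405.

\bibitem[B\"auerle and Chen(2023)]{BC} B\"auerle, N., Chen, A. (2023). Optimal investment under partial information and robust VaR-type constraint. arXiv:2212.04394.

\bibitem[Berkelaar et al.(2004)]{BKP} Berkelaar, A. B., Kouwenberg, R., Post, T. (2004). Optimal portfolio choice under loss aversion. Review of Economics and Statistics, 86, 973--987.

\bibitem[Borell(2003)]{Bor} Borell, C. (2003). The Ehrhard inequality. Comptes Rendus Math\'ematique, 337, 663--666.

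\bibitem[Brendle(2006)]{Bre} Brendle, S. (2006). Portfolio selection under incomplete information. Stochastic Processes and their Applications, 116, 701--723.

\bibitem[Browne(1999)]{Bro} Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. Advances in Applied Probability, 31, 551--577.

\bibitem[Caffarelli(2000)]{Caf} Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics, 214, 547--563.

\bibitem[Carpenter(2000)]{Car} Carpenter, J. N. (2000). Does option compensation increase managerial risk appetite? Journal of Finance, 55, 2311--2331.

\bibitem[Chen(2023)]{Chen} Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

\bibitem[Cvitani\'c and Karatzas(1992)]{CK} Cvitani\'c, J., Karatzas, I. (1992). Convex duality in constrained portfolio optimization. Annals of Applied Probability, 2, 767--818.

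\bibitem[Dong and Zheng(2020)]{DZ} Dong, Y., Zheng, H. (2020). Optimal investment with S-shaped utility and trading and Value at Risk constraints: an application to defined contribution pension plan. European Journal of Operational Research, 281, 341--356.

\bibitem[Ehrhard(1983)]{Ehr} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. Mathematica Scandinavica, 53, 281--301.

\bibitem[F\"ollmer and Leukert(1999)]{FL} F\"ollmer, H., Leukert, P. (1999). Quantile hedging. Finance and Stochastics, 3, 251--273.

\bibitem[Frey et al.(2012)]{FGW} Frey, R., Gabih, A., Wunderlich, R. (2012). Portfolio optimization under partial information with expert opinions. International Journal of Theoretical and Applied Finance, 15, 1250009.

\bibitem[Hobson(1998)]{Hob} Hobson, D. G. (1998). Volatility misspecification, option pricing and superreplication via coupling. Annals of Applied Probability, 8, 193--205.

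\bibitem[Kahneman and Tversky(1979)]{KT} Kahneman, D., Tversky, A. (1979). Prospect theory: an analysis of decision under risk. Econometrica, 47, 263--291.

\bibitem[Karatzas(1997)]{Kar} Karatzas, I. (1997). Adaptive control of a diffusion to a goal and a parabolic Monge--Amp\`ere-type equation. Asian Journal of Mathematics, 1, 295--313.

\bibitem[Karatzas and Zhao(2001)]{KZ} Karatzas, I., Zhao, X. (2001). Bayesian adaptive portfolio optimization. In Option Pricing, Interest Rates and Risk Management, Cambridge University Press, 632--669.

\bibitem[Kulldorff(1993)]{Kul} Kulldorff, M. (1993). Optimal control of favorable games with a time limit. SIAM Journal on Control and Optimization, 31, 52--69.

\bibitem[Paouris and Valettas(2018)]{PV} Paouris, G., Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. Annals of Probability, 46, 1441--1454.

\bibitem[Sass(2007)]{Sass} Sass, J. (2007). Utility maximization with convex constraints and partial information. Acta Applicandae Mathematicae, 97, 221--238.

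\bibitem[Spivak and Cvitani\'c(1999)]{SC} Spivak, G., Cvitani\'c, J. (1999). Maximizing the probability of a perfect hedge. Annals of Applied Probability, 9, 1303--1328.

\bibitem[Strassen(1965)]{Str} Strassen, V. (1965). The existence of probability measures with given marginals. Annals of Mathematical Statistics, 36, 423--439.

\bibitem[van Handel(2018)]{vH} van Handel, R. (2018). The Borell--Ehrhard game. Probability Theory and Related Fields, 170, 555--585.

\bibitem[Zhu et al.(2025)]{ZDZ} Zhu, D., Davey, A., Zheng, H. (2025). S-shaped utility maximization with VaR constraint and partial information. arXiv:2506.10103.

\end{thebibliography}
\end{document}
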